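# Stochastic denoising regularization is controlled by the training loss of its denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic deNOising REgularization (SNORE) is a Plug-and-Play algorithm that adds noise to the current image before denoising it, so that the denoiser sees inputs resembling its training data. The known error bounds do not reflect this design: they require a uniformly accurate denoiser and assume that the iterates are bounded. We show that the training loss is enough. For every prior, the bias of a SNORE step is at most $\varepsilon e^{R}$, where $\varepsilon^2$ is the excess training loss and $R$ is the SNORE regularization itself, and this bound is attained. For linear inverse problems, we then prove a quantitative Sard theorem whose constants depend neither on the prior nor on the dimension. It yields stability over an infinite horizon, explicit asymptotic errors, and a complexity $\tilde O(\gamma^{-3})$ for reaching gradient norm $\gamma$, in place of $O(\gamma^{-4})$. The denoiser only needs to be measurable. The required accuracy is exponentially small in the initial objective value, and we show that this is unavoidable. With the exact denoiser, almost sure stationarity holds for every prior, with no boundedness assumption.

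## 1. Introduction

Recovering an image from a degraded observation is commonly cast as the problem
$$
\min_{x\in\mathbb R^d}\ F(x)+\alpha R(x), \tag{1}
$$
where $F$ is a data-fidelity term, $R$ encodes a prior and $\alpha>0$. Regularization by Denoising (RED) (Romano et al., 2017) runs a gradient descent on (1), with the residual of a pre-trained denoiser in place of $\nabla R$. The denoiser is then applied to nearly clean images, although it was trained on noisy ones. Renaud et al. (2024a) introduced SNORE to remove this mismatch by re-noising each iterate.

Their main result (Propositions 3.3–3.5) holds on the event that the iterates stay in a compact set. With the exact minimum mean square error (MMSE) denoiser, and under a growth condition on the score, the gradient of the objective tends to zero. With a learned denoiser, it is asymptotically $O(\eta^{1/2})$, where the bias $\eta$ is estimated through the *uniform* error of the denoiser on a ball. The constant is unspecified, and removing the boundedness assumption is left open.

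Hurault (2026) removed that assumption for denoisers that are Lipschitz gradient fields with a quadratically growing potential, which covers the MMSE denoiser of a compactly supported prior. He leaves open the effect of approximation errors that destroy this structure. For a generic network, training controls only a mean square error on noisy images. We show that this quantity alone governs SNORE.

**Contributions.** **(a)** We prove that the SNORE regularization bounds the shift between the training distribution and the inputs of the denoiser, with the optimal constant (Proposition 2.1). **(b)** We prove almost sure boundedness and stationarity with the exact denoiser for every prior (Proposition 3.2). **(c)** Our main result (Proposition 3.4) gives stability, asymptotic errors and an improved rate for any denoiser with small excess training loss. It rests on a dimension-free Sard theorem (Proposition 3.1). **(d)** We show that its accuracy threshold is optimal up to a logarithmic factor in the exponent, that stability with probability one is false for learned denoisers, and that RED has no such guarantee (Section 4).

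## 2. SNORE and the training distribution

### 2.1. Background

**The algorithm.** The prior $p$ is an arbitrary Borel probability measure on $\mathbb R^d$. We assume no density, moment or support condition. Let $p_\sigma$ be the density of $p*\mathcal N(0,\sigma^2I)$ and $D^\star=\mathrm{Id}+\sigma^2\nabla\log p_\sigma$ the MMSE denoiser. Given a Borel map $D:\mathbb R^d\to\mathbb R^d$, a point $x_0$ and deterministic step-sizes $\delta_k\ge0$, SNORE computes
$$
x_{k+1}=x_k-\delta_k\Big(\nabla F(x_k)+\frac{\alpha}{\sigma^2}\big(x_k-D(x_k+\sigma z_k)\big)\Big), \tag{2}
$$
with independent standard Gaussian vectors $z_k$.

**Normalization.** Replacing $x$, $F$ and $\delta_k$ by $x/\sigma$, $F/\alpha$ and $\alpha\delta_k/\sigma^2$ reduces (2) to the case $\sigma=\alpha=1$, which we assume from now on. We write $Z\sim\mathcal N(0,I)$ and denote by $q_x$ both the law $\mathcal N(x,I)$ and its density. Up to an additive constant (Renaud et al., 2024a, Section 2.2), the regularization and the objective are
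$$
R(x)=\mathrm{KL}(q_x\,\|\,p_1)\ge 0,\qquad J=F+R .
$$

**Training loss.** Set $e=D-D^\star$. If $X\sim p$ is independent of $Z$, then
$$
\mathbb E\|D(X+Z)-X\|^2-\mathbb E\|D^\star(X+Z)-X\|^2=\int\|e\|^2p_1 .
$$
Throughout, $\varepsilon^2<\infty$ is an upper bound on this excess loss. The bias of a step taken at $x$ is $b(x)=\mathbb E\,e(x+Z)$.

### 2.2. The regularization bounds the distribution shift

The denoiser is trained under $p_1$ and used under $q_x$. Transferring a mean square error between them requires a Rényi divergence of order larger than one. In general this is not controlled by the Kullback–Leibler divergence, but here it is.

**Proposition 2.1.** *For every prior, every $x\in\mathbb R^d$ and every $r\ge1$,*
$$
\int q_x^{\,r}\,p_1^{1-r}\le e^{r(r-1)R(x)}. \tag{3}
$$
*Consequently, for $1\le s<2$,*
$$
\mathbb E\|e(x+Z)\|^s\le\varepsilon^s\exp\Big(\frac{sR(x)}{2-s}\Big),\qquad\text{and in particular}\qquad \|b(x)\|\le\varepsilon\, e^{R(x)}. \tag{4}
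$$
*For a Dirac prior, (3) is an equality, and at each $x$ some denoiser attains the bound on $b(x)$.*

By decreasing its objective, SNORE therefore keeps itself in a region where the training loss certifies the denoiser. The same inequality gives the regularity needed to analyze (2).

**Proposition 2.2.** *For every prior, $D^\star$ has at most linear growth, and $R$ is real-analytic and tends to $+\infty$ at infinity. Moreover $\nabla R(x)=x-\mathbb E D^\star(x+Z)$, and*
$$
\big(1-2\sqrt{R(x)}\big)I\preceq\nabla^2R(x)\preceq I,\qquad
\mathbb E\|x-D^\star(x+Z)\|^2\le 2R(x)+4\sqrt{d\,R(x)}. \tag{5}
$$
*Finally, $R(x)\le\rho^2/2-\log p(\mathcal B(x,\rho))$ for every ball $\mathcal B(x,\rho)$.*

The last bound shows that $R(x)$ is governed by the prior mass near $x$, and not by the number of pixels.

### 2.3. Related Works

**Convergence of stochastic Plug-and-Play.** Renaud et al. (2025) extend the original analysis to equivariant denoisers, still for bounded iterates. Renaud et al. (2024b) obtain the complexity $O(\gamma^{-4})$ for a proximal version of SNORE with a Lipschitz gradient-step denoiser. Hurault (2026, Theorem 3.6) allows the noise level to decrease to a positive limit, which we do not consider, and his rate does not improve on $\gamma^{-4}$. Park et al. (2026) study the avoidance of saddle points, and Pritchard and Parhi (2026) obtain Plug-and-Play convergence through the architecture of the denoiser. To our knowledge, no earlier guarantee for SNORE depends on the denoiser only through its training loss.

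**Biased gradients.** The idea of confining a biased descent by means of near-critical values comes from Tadić and Doucet (2017), who build on Yomdin (1983); see also Bolte et al. (2024). Their constants depend on the objective. Our uniform bound combines a covering argument, a finite-dimensional reduction in the spirit of Smale (1965), and the curve-length method of D'Acunto and Kurdyka (2021). Using a Moreau envelope as a Lyapunov function is an idea of Davis and Drusvyatskiy (2019).

**Changes of measure.** Mean square score errors are a standard hypothesis for sampling algorithms, whose laws remain comparable to the training distribution (Lee et al., 2022). We derive (3) from a Gaussian convexity theorem of Chen (2023). Related comparisons of divergences are known for strongly log-concave laws (Fernández-Unzueta et al., 2025), and for Gaussian mixtures with compactly supported mixing measures, with constants depending on the radius (Lee and Ma, 2026).

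## 3. Convergence Analysis

We first study the near-critical values of $J$ (Section 3.1), then the algorithm with the exact denoiser (Section 3.2) and with a learned one (Section 3.3). All proofs are in the appendices.

**Assumption 3.1.** The data-fidelity $F$ is nonnegative and $\nabla F$ is $(L-1)$-Lipschitz for some $L\ge1$.

**Assumption 3.2.** In addition, $F$ is a polynomial of degree at most two.

Assumption 3.1 replaces the $C^\infty$ hypothesis of Renaud et al. (2024a). Up to an additive constant, it is also made by Hurault (2026). Both assumptions hold for every linear inverse problem with Gaussian noise. By Proposition 2.2, the sublevel sets of $J$ are compact.

### 3.1. Near-critical values

For a level $\kappa\ge3$ and a tolerance $\gamma\ge0$, define
$$
\mathbf S(\gamma)=\{x: J(x)\le\kappa,\ \|\nabla J(x)\|\le\gamma\},\qquad \mu(\gamma)=\mathrm{Leb}\big(J(\mathbf S(\gamma))\big)\le\kappa .
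$$
A bias of size $\gamma$ can push the objective upwards only at near-critical values. Thus $\mu(\gamma)$ measures how far a biased descent can climb.

**Proposition 3.1.** *There is a universal constant $C_0$ such that, under Assumptions 3.1–3.2, for all $\kappa\ge3$ and $0<\gamma\le1/64$,*
$$
\mu(\gamma)\le\gamma\,\big(\kappa\log(1/\gamma)\big)^{C_0\kappa}.
$$

The bound does not depend on $d$, $p$ or $F$. The level $\kappa$ plays the role that the dimension plays in Yomdin's theorem.

### 3.2. Unbiased algorithm analysis

**Assumption 3.3** (with exponent $s\in(1,2]$). The step-sizes satisfy $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^s<\infty$.

The usual condition is $s=2$. Each rule $\delta_k=\delta(k+1)^{-a}$ with $1/2<a\le1$ also satisfies it for some $s<2$.

**Proposition 3.2.** *Let $D=D^\star$, and let Assumptions 3.1 and 3.3 hold with $s=2$. For every prior, almost surely, $(x_k)$ is bounded, $\nabla J(x_k)\to0$, the distance from $x_k$ to the critical set of $J$ tends to zero, and $J(x_k)$ converges to a critical value.*

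This removes both the boundedness assumption and the hypothesis on the score from Proposition 3.3 of Renaud et al. (2024a). The case of compactly supported priors and subanalytic $F$ is due to Hurault (2026). Here $D^\star$ need not be Lipschitz and $R$ need not grow quadratically.

### 3.3. Biased algorithm analysis

Fix $\kappa\ge J(x_0)+3$ and $s\in(1,2]$. Let $\eta$ and $M$ be finite numbers such that
$$
\|b(x)\|\le\eta,\qquad \mathbb E\|e(x+Z)\|^s\le M\qquad\text{whenever } J(x)\le\kappa. \tag{6}
$$
For $s<2$ this is not an assumption: by (4), we may always take
$$
\eta=\varepsilon e^{\kappa},\qquad M=\varepsilon^se^{s\kappa/(2-s)}. \tag{7}
$$
For $s=2$ the same $\eta$ works, and a finite $M$ exists as soon as $D$ has polynomial growth. Define
$$
V=4\kappa(L+\sqrt d),\qquad r_k=V\delta_k^2+M\delta_k^s,\qquad \tau=\inf\{k:J(x_k)>\kappa\}.
$$
On the event $\{\tau=\infty\}$ the iterates are bounded, and we set $\omega=\limsup_k J(x_k)-\liminf_k J(x_k)$.

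**Proposition 3.3.** *Let Assumption 3.1 hold.*

**(a)** *If $\mu(2\eta)<1$, then $\mathbb P(\tau<\infty)\le32L\kappa\sum_kr_k$.*

**(b)** *For $\gamma>0$ with $\gamma\ge4\eta$, set $\mathcal I(\gamma)=\int_0^1\mu(\gamma/t)\,dt$. For every $n$,*
$$
\frac25\sum_{k<n}\delta_k\,\mathbb E\big[\|\nabla J(x_k)\|\mathbf 1_{k<\tau}\big]\le\gamma\sum_{k<n}\delta_k+\frac1\gamma\Big(\mathcal I(\gamma)+32L\kappa\sum_{k<n}r_k\Big).
$$

**(c)** *Under Assumption 3.3, almost surely on $\{\tau=\infty\}$,*
$$
\omega\le\mu(2\eta),\qquad \limsup_k\|\nabla J(x_k)\|\le\max\Big\{2\eta,\ 16\big(L\sqrt\kappa\,\mu(2\eta)\big)^{1/2}\Big\}.
$$

If $F$ is $C^\infty$, Sard's theorem gives $\mu(\gamma)\downarrow\mu(0)=0$ as $\gamma\downarrow0$. Part (a) then applies to every denoiser whose excess loss is below a problem-dependent threshold. For linear inverse problems, Proposition 3.1 makes the threshold universal.

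**Proposition 3.4 (main result).** *There is a universal constant $C$ with the following property. Let Assumptions 3.1–3.2 hold, let $p$ be any prior in any dimension, and let $D$ be any Borel denoiser with excess training loss at most $\varepsilon^2$. Let $\kappa\ge J(x_0)+3$ and $\eta=\varepsilon e^\kappa$.*

**(a)** *Suppose that $\varepsilon\le\kappa^{-C\kappa}$ and that Assumption 3.3 holds, with $D$ of polynomial growth if $s=2$. With probability at least $1-32L\kappa\sum_kr_k$, all the iterates lie in the compact set $\{J\le\kappa\}$, and*
$$
\omega\le\tilde\eta,\qquad\limsup_k\|\nabla J(x_k)\|\le\sqrt{L\tilde\eta},\qquad\text{where }\ \tilde\eta=\eta\big(\kappa\log(1/\eta)\big)^{C\kappa}
$$
*and $\tilde\eta=0$ if $\eta=0$.*

**(b)** *Let $0<\gamma\le1/64$ with $\gamma\ge4\eta$. With the constant step-size $\gamma^2/V$ and $n=\lceil V\gamma^{-3}\rceil$ iterations,*
$$
\frac1n\sum_{k<n}\mathbb E\min\big\{1,\|\nabla J(x_k)\|\big\}\le L\gamma\,\big(\kappa\log(1/\gamma)\big)^{C\kappa}.
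$$

Compared with Proposition 3.5 of Renaud et al. (2024a), part (a) proves boundedness instead of assuming it, replaces uniform accuracy and smoothness of the denoiser by the training loss, and makes the constants explicit. The failure probability tends to zero when the step-sizes are scaled down. The dimension enters only through $V$.

By Markov's inequality, part (b) says that a uniformly chosen iterate is $\tilde O(\gamma)$-stationary with probability $0.99$ after $O((L+\sqrt d)\gamma^{-3})$ denoiser calls, for fixed $\kappa$. This holds down to a floor that is linear in $\varepsilon$, up to logarithms. For general smooth objectives with bounded gradient variance, $\gamma^{-4}$ cannot be improved (Arjevani et al., 2023), so the gain comes from the structure of $R$. It is asymptotic in $\gamma$, since the logarithmic factor is large when $\kappa$ is.

## 4. Optimality in simple cases

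In this section $p$ is the Dirac mass at the origin and $F=0$, so that $D^\star=0$, $L=1$ and $J(x)=\|x\|^2/2$. The step-sizes satisfy Assumption 3.3.

**Proposition 4.1.** *Let $d=1$. For every large enough $\kappa$, there is a $C^\infty$ denoiser with $|D(x)|\le|x|+1$ and $\varepsilon\le e^{-\kappa/10}$ such that:*

**(a)** *from a point $x_0$ with $J(x_0)=\kappa-3$, the iterates tend to infinity with probability at least $1-4\sum_k\delta_k^2$;*

**(b)** *from every $x_0$, they tend to infinity with positive probability, provided that $\delta_0>0$ and $4\sum_k\delta_k^2<1$.*

The best threshold in Proposition 3.4(a) therefore lies between $e^{-C\kappa\log\kappa}$ and $e^{-\kappa/10}$. Part (b) shows that probability one is impossible at any positive training accuracy. This example satisfies the hypotheses of Proposition 3.5 of Renaud et al. (2024a), so their boundedness assumption cannot simply be deleted.

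We now compare with RED, which is (2) with $z_k=0$. For the present prior, it has the same objective as SNORE up to a constant.

**Proposition 4.2.** *For every large enough $d$, there is a $1$-Lipschitz denoiser with $\varepsilon=\sqrt d\,e^{-d/7}$ such that, whenever $\|x_0\|\le d^{1/3}$, RED stays at $x_0$ forever. With the same denoiser and $\kappa=J(x_0)+3$, SNORE satisfies $\limsup_k\|x_k\|\le e^{-d/15}$ with probability at least $1-32\kappa\sum_kr_k$.*

Re-noising is thus what makes the training loss informative.

## 5. Conclusion

The SNORE regularization measures how far the inputs of the denoiser are from its training distribution, in a sense strong enough to transfer mean square errors. This leads to guarantees that need no structure on the prior or the denoiser and no boundedness assumption.

The results have limits. They concern a fixed noise level, and they give stationarity, not convergence to a single point. For natural images $\kappa$ is large, so our thresholds are not numerical predictions. By Proposition 4.1, avoiding an exponential dependence on $\kappa$ requires information beyond the training loss. We do not know whether the factor $\log\kappa$ in the exponent can be removed.

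## References

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Bolte, J., Le, T., Moulines, É., and Pauwels, E. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

Chen, W.-K. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351, 2023.

D'Acunto, D. and Kurdyka, K. Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 127, 2021.

Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

Fernández-Unzueta, M., Melbourne, J., and Palafox-Castillo, G. On convex functions of Gaussian variables. arXiv:2510.06676, 2025.

Hurault, S. Convergent Plug-and-Play image restoration with annealed noise levels. arXiv:2609.32393, 2026.

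Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.

Lee, H., Lu, J., and Tan, Y. Convergence for score-based generative modeling with polynomial complexity. *NeurIPS*, 2022.

Lee, J. and Ma, C. Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070, 2026.

Milnor, J. On the Betti numbers of real varieties. *Proc. Amer. Math. Soc.*, 1964.

Park, C. Y., Chandler, E. P., Hu, Y., McCann, M. T., Garcia-Cardona, C., Wohlberg, B., and Kamilov, U. S. Stochastic generative Plug-and-Play priors. arXiv:2604.03603, 2026.

Pritchard, H. and Parhi, R. Plug-and-Play methods provably converge even with improperly trained denoisers: convergence by architectural design. arXiv:2609.33087, 2026.

Renaud, M., Prost, J., Leclaire, A., and Papadakis, N. Plug-and-Play image restoration with Stochastic deNOising REgularization. *ICML*, 2024a. arXiv:2402.01779.

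Renaud, M., Hermant, J., and Papadakis, N. Convergence analysis of a proximal stochastic denoising regularization algorithm. arXiv:2412.08262, 2024b.

Renaud, M., Guez, E., Leclaire, A., and Papadakis, N. Equivariant denoisers for Plug and Play image restoration. arXiv:2511.10340, 2025.

Romano, Y., Elad, M., and Milanfar, P. The little engine that could: Regularization by Denoising (RED). *SIAM J. Imaging Sci.*, 2017.

Smale, S. An infinite dimensional version of Sard's theorem. *Amer. J. Math.*, 1965.

Tadić, V. B. and Doucet, A. Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.*, 2017.

von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

Yomdin, Y. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.

# Supplementary Material

Appendix A proves the results of Section 2, Appendix B the bound on near-critical values, Appendix C the convergence results, and Appendix D the examples. Tensors carry the Hilbert–Schmidt norm, and $\mathbb E_k$ denotes expectation given $z_0,\dots,z_{k-1}$.

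## A. Proofs of Section 2

Fix $x$ and define
$$
f_x(z)=\log\frac{p_1(x+z)}{q_x(x+z)}=\log\int\exp\Big(\langle\theta-x,z\rangle-\tfrac12\|\theta-x\|^2\Big)\,p(d\theta). \tag{8}
$$
This function is smooth and convex, and it lies between an affine function and $\|z\|^2/2$. It satisfies
$$
\mathbb Ee^{f_x(Z)}=1,\qquad\mathbb Ef_x(Z)=-R(x),\qquad\nabla f_x(z)=D^\star(x+z)-x .
$$

### A.1. Proof of Proposition 2.1

We use Theorem 1 of Chen (2023): *if $g:\mathbb R^d\to\mathbb R$ is convex and $\mathbb Ee^{\lambda g(Z)}<\infty$ for all $\lambda>0$, then $\Phi(\lambda)=\lambda^{-1}\log\mathbb Ee^{\lambda g(Z)}$, with $\Phi(0)=\mathbb Eg(Z)$, is convex on $\mathbb R$.*

Let $g\le f_x$ be convex and Lipschitz, so that $\Phi(1)\le0$. For $\lambda>0$, convexity gives
$$
(1+\lambda)\Phi(0)\le\Phi(-\lambda)+\lambda\Phi(1)\le\Phi(-\lambda).
$$
Hence $\mathbb Ee^{-\lambda f_x(Z)}\le\mathbb Ee^{-\lambda g(Z)}\le e^{-\lambda(1+\lambda)\mathbb Eg(Z)}$. Let $g$ increase to $f_x$ along finite maxima of tangent planes. By monotone convergence,
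$$
\mathbb Ee^{-\lambda f_x(Z)}\le e^{\lambda(1+\lambda)R(x)}. \tag{9}
$$
This is (3) with $r=1+\lambda$. Next, Hölder's inequality with $r=2/(2-s)$ gives
$$
\int\|e\|^sq_x\le\Big(\int\|e\|^2p_1\Big)^{s/2}\Big(\int q_x^rp_1^{1-r}\Big)^{1/r}\le\varepsilon^se^{(r-1)R(x)},
$$
which is (4).

For the Dirac mass at the origin, $R(x)=\|x\|^2/2$, and a Gaussian integral gives equality in (3). For a unit vector $v$, the error $e(\tilde x)=\varepsilon v\exp(\langle x,\tilde x\rangle-\|x\|^2)$ has $\int\|e\|^2p_1=\varepsilon^2$ and $\|b(x)\|=\varepsilon e^{\|x\|^2/2}$. ∎

### A.2. Taylor expansion of the regularization

Let $Y=f_x(Z)+R(x)$, which is centered. By (9),
$$
\mathbb E\big[e^{-\lambda Y}-1+\lambda Y\big]\le e^{\lambda^2R(x)}-1 .
$$
The integrand is nonnegative. Dividing by $\lambda^2$ and applying Fatou's lemma as $\lambda\to0$ gives
$$
\operatorname{Var}f_x(Z)\le2R(x). \tag{10}
$$

From (8), $f_x(z+h)=f_{x+h}(z)+\langle z,h\rangle+\|h\|^2/2$. Therefore
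$$
R(x+h)=\tfrac12\|h\|^2-\Psi_x(h),\qquad\Psi_x(h)=\mathbb Ef_x(Z+h)=\mathbb E\big[f_x(Z)e^{\langle h,Z\rangle-\|h\|^2/2}\big]. \tag{11}
$$
Let $f_x=\sum_jf^{(j)}$ be the orthogonal decomposition of $f_x$ into Hermite polynomials of degree $j$. The generating function of these polynomials gives symmetric tensors $A_j$ with $\|A_j\|^2/j!=\mathbb Ef^{(j)}(Z)^2$ such that, for all $h$,
$$
\Psi_x(h)=\sum_{j\ge0}\frac{\langle A_j,h^{\otimes j}\rangle}{j!},\qquad\sum_{j\ge1}\frac{\|A_j\|^2}{j!}=\operatorname{Var}f_x(Z)\le2R(x). \tag{12}
$$

### A.3. Proof of Proposition 2.2

Let $\pi$ be the posterior law of $\theta$ given the noisy image $x+z$. The mean of $\theta-x$ under $\pi$ is $\nabla f_x(z)$, and
$$
e^{-f_x(z)}=\int \exp\big(-\langle\theta-x,z\rangle+\tfrac12\|\theta-x\|^2\big)\,\pi(d\theta).
$$
Jensen's inequality gives the following form of the score bound of Jiang and Zhang (2009):
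$$
\|\nabla f_x(z)\|^2\le2\langle z,\nabla f_x(z)\rangle-2f_x(z). \tag{13}
$$
Since $f_x$ has an affine minorant, $D^\star$ has at most linear growth. Gaussian integration by parts, the Cauchy–Schwarz inequality and (10) give
$$
\mathbb E\langle Z,\nabla f_x(Z)\rangle=\mathbb E\big[(\|Z\|^2-d)f_x(Z)\big]\le\sqrt{2d}\,\sqrt{2R(x)} .
$$
Taking expectations in (13) proves the second part of (5).

Analyticity and the formula for $\nabla R$ follow from (11)–(12). Also $\nabla^2R(x)=I-A_2$. Here $A_2\succeq0$ because $\Psi_x$ is convex, and $\|A_2\|\le2\sqrt{R(x)}$ by (12). This proves the first part of (5).

For every Borel set $E$, the Cauchy–Schwarz inequality and (3) give $q_x(E)^2\le e^{2R(x)}\int_Ep_1$. If $E$ is the complement of a ball, it follows that $\liminf_{\|x\|\to\infty}e^{2R(x)}\ge1/\int_Ep_1$. Letting the radius grow shows that $R$ tends to infinity.

For the last claim, restrict the integral in (8) to $\mathcal B(x,\rho)$, apply Jensen's inequality to the normalized restriction of $p$, and take the expectation in $Z$. ∎

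## B. Proof of Proposition 3.1

Write $\mathbf S=\mathbf S(\gamma)$, and note that $R\le\kappa$ on $\mathbf S$. Let $Q=\nabla^2F\succeq0$ and
$$
B=(I+Q)^{-1/2},\qquad\|h\|_B=\|B^{-1}h\|\ge\|h\|,\qquad T(x)=\mathbb ED^\star(x+Z).
$$
Since $\nabla J(x)=B^{-2}x-T(x)+\nabla F(0)$ and $B$ is nonexpansive,
$$
\|x-x'\|_B\le\|T(x)-T(x')\|+2\gamma\qquad\text{for }x,x'\in\mathbf S. \tag{14}
$$
We cover $\mathbf S$ by few small balls, reduce $J$ on each ball to a polynomial in $O(\kappa)$ variables, and bound the near-critical values of that polynomial.

### B.1. Covering the near-critical points

**Lemma B.1.** *The set $\mathbf S$ is covered by at most $\kappa^{C_1\kappa}$ balls of radius $1/16$ for $\|\cdot\|_B$, centered in $\mathbf S$, where $C_1$ is universal.*

*Proof.* We use the following counting principle twice. Let $P_1,\dots,P_N,\nu$ be probability measures with $\int(dP_i/d\nu)^2d\nu\le e^H$, and suppose that there are disjoint events $E_i$ with $P_i(E_i)\ge1/2$. The Cauchy–Schwarz inequality gives $\nu(E_i)\ge e^{-H}/4$, so
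$$
N\le4e^H. \tag{15}
$$

*Coarse covering.* Suppose that $\mathbf S$ contains $N=\lfloor4e^{2\kappa}\rfloor+1$ points $a_i$ at mutual Euclidean distances larger than $5\sqrt\kappa$. The open Voronoi cell $E_i$ of $a_i$ satisfies
$$
q_{a_i}(E_i^c)\le Ne^{-25\kappa/8}\le5e^{-9\kappa/8}\le1/2 .
$$
By (3), we may apply (15) with $\nu=p_1$ and $H=2\kappa$, which is a contradiction. So at most $4e^{2\kappa}$ Euclidean balls of radius $5\sqrt\kappa$ cover $\mathbf S$.

*An estimator of $T$.* Set $\tilde T(a)=\mathbb ED^\star(a+Z/\sqrt2)$. Mehler's formula gives
$$
\tilde T(x+z/\sqrt2)-x=\sum_{j\ge1}2^{-(j-1)/2}\nabla f^{(j)}(z).
$$
The terms are orthogonal, and $\mathbb E\|\nabla f^{(j)}(Z)\|^2=j\,\mathbb Ef^{(j)}(Z)^2$. Thus, for $x\in\mathbf S$ and $Y\sim\mathcal N(x,I/2)$, we have $\mathbb E\tilde T(Y)=T(x)$ and
$$
\mathbb E\|\tilde T(Y)-T(x)\|^2=\sum_{j\ge2}j2^{1-j}\,\mathbb Ef^{(j)}(Z)^2\le2\kappa. \tag{16}
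$$

*Halving the radius.* Let $E\subset\mathbf S$ lie in a Euclidean ball $\mathcal B(a,\rho)$ with $1/8\le\rho\le10\sqrt\kappa$. Let $a_1,\dots,a_N\in E$ be points whose images under $T$ are at mutual distances larger than $\rho/4$. Put
$$
n=\lceil256\kappa/\rho^2\rceil,\qquad P_i=\mathcal N(a_i,I/2)^{\otimes n},\qquad\nu=\mathcal N(a,I/2)^{\otimes n}.
$$
Let $E_i$ be the event that the average of $\tilde T$ over the $n$ samples is within $\rho/8$ of $T(a_i)$. These events are disjoint, and $P_i(E_i)\ge1/2$ by (16) and Chebyshev's inequality. Moreover,
$$
\int(dP_i/d\nu)^2d\nu=e^{2n\|a_i-a\|^2}\le e^{512\kappa+2\rho^2}\le e^{712\kappa}.
$$
Hence $N\le4e^{712\kappa}$. Take a maximal such family. By (14), every point of $E$ is within $\|\cdot\|_B$-distance $\rho/4+2\gamma\le\rho/2$ of some $a_i$.

A $\|\cdot\|_B$-ball lies in the Euclidean ball of the same center and radius, so this step can be iterated. Starting from a power of two in $[5\sqrt\kappa,10\sqrt\kappa]$, we reach the radius $1/16$ in at most $\log_2(160\sqrt\kappa)$ steps. ∎

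### B.2. Reduction to a polynomial in few variables

**Lemma B.2.** *Let $a\in\mathbf S$ and $m=\lceil\log_2(32\sqrt\kappa/\gamma)\rceil$. There is a real polynomial $P$ of degree at most $m$ in $n\le200\kappa$ variables with the following property. For each $x\in\mathbf S$ with $\|x-a\|_B\le1/16$, there is $u\in\mathbb R^n$ such that*
$$
\|u\|\le1,\qquad\|\nabla P(u)\|\le3\gamma,\qquad|J(x)-J(a)-P(u)|\le2\gamma .
$$

*Proof.* By (11)–(12) at the point $a$,
$$
G(\xi):=J(a+B\xi)-J(a)=\langle g,\xi\rangle+\tfrac12\langle\xi,\xi\rangle-\Theta(\xi),\qquad\Theta(\xi)=\sum_{j\ge2}\frac{\langle\tilde A_j,\xi^{\otimes j}\rangle}{j!}.
$$
Here $g=B\nabla J(a)$ has norm at most $\gamma$, and the tensors $\tilde A_j=B^{\otimes j}A_j$ satisfy $\sum_{j\ge2}\|\tilde A_j\|^2/j!\le2\kappa$. We extend $G$ to $\mathbb C^d$, keeping $\langle\cdot,\cdot\rangle$ bilinear and using the Hermitian norm. On the complex unit ball,
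$$
|G|\le\gamma+\tfrac12+\sqrt{2\kappa(\mathrm e-2)}\le2\sqrt\kappa .
$$

*Choice of a subspace.* Write $\tilde A_j[v]$ for the contraction of one index with $v$. The nonnegative quadratic form $v\mapsto\sum_{j\ge2}\|\tilde A_j[v]\|^2/j!$ on $\mathbb R^d$ has trace at most $2\kappa$. Let $U$ be spanned by its eigenvectors with eigenvalue larger than $1/100$, so that $n=\dim U\le200\kappa$. Let $\Pi$ be the orthogonal projection onto $U^\perp$.

For complex vectors with $\|\xi\|\le1$, $\|v\|=\|v'\|=1$ and $v=\Pi v$, the Cauchy–Schwarz inequality gives
$$
|\nabla^2\Theta(\xi)[v,v']|\le\sum_{j\ge2}\frac{\|\tilde A_j[v]\|}{(j-2)!}\le\frac1{10}\Big(\sum_{j\ge2}\frac{j(j-1)}{(j-2)!}\Big)^{1/2}=\frac{\sqrt{7\mathrm e}}{10}<\frac12 .
$$
Thus $\Pi\nabla^2\Theta$ and $\nabla^2\Theta\,\Pi$ have operator norm at most $1/2$ on the complex unit ball.

*Elimination of $U^\perp$.* Let $u$ belong to the complexification of $U$, with $\|u\|<1/4$. Since $\nabla\Theta(0)=0$, the map
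$$
v\mapsto\Pi\big(\nabla\Theta(u+v)-g\big) \tag{17}
$$
is a $1/2$-contraction of the complex ball $\{v=\Pi v,\ \|v\|\le1/2\}$ into itself: its values have norm at most $3/8+\gamma$. Its fixed point $v(u)$ is the uniform limit of the Picard iterates started at $0$. It is therefore holomorphic in $u$, and real for real $u$.

Set $\hat G(u)=G(u+v(u))$. Then $|\hat G|\le2\sqrt\kappa$. Since $\Pi\nabla G(u+v(u))=0$, we also have $\nabla\hat G(u)=(I-\Pi)\nabla G(u+v(u))$.

Now take $x$ as in the statement, and write $\xi=B^{-1}(x-a)=u+v$ with $u\in U$ and $v\in U^\perp$. Then $\|u\|,\|v\|\le1/16$ and $\|\nabla G(\xi)\|\le\gamma$. The map (17) moves $v$ by $\|\Pi\nabla G(\xi)\|\le\gamma$, so $\|v-v(u)\|\le2\gamma$. The bound on $\nabla^2\Theta\,\Pi$ then gives
$$
\|\nabla\hat G(u)\|\le\gamma+\tfrac12\cdot2\gamma=2\gamma .
$$
The function $G(u+\cdot)$ is convex on the real ball of radius $1/2$ in $U^\perp$, with minimum at $v(u)$. Hence $0\le G(\xi)-\hat G(u)\le\gamma\cdot2\gamma\le\gamma$.

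*Truncation.* Let $P$ be the Taylor polynomial of $\hat G$ of degree $m$ at the origin. By Cauchy's estimate on complex lines, the homogeneous part of $\hat G$ of degree $i$ is bounded by $2\sqrt\kappa(4\|u\|)^i$. So $|\hat G-P|\le2\sqrt\kappa\,2^{-m}\le\gamma$ for complex $\|u\|\le1/8$. A second Cauchy estimate gives $\|\nabla\hat G-\nabla P\|\le32\sqrt\kappa\,2^{-m}\le\gamma$ for $\|u\|\le1/16$. The lemma follows. ∎

### B.3. Near-critical values of a polynomial

Bounds of the following type are due to Yomdin (1983) and to D'Acunto and Kurdyka (2021). We prove a crude version, in order to track the dependence on $n$. We use the bound of Milnor (1964): *a real algebraic subset of $\mathbb R^N$ defined by equations of degree at most $k$ has at most $(2k)^N$ connected components.*

**Lemma B.3.** *Let $P$ be a polynomial of degree at most $m$ on $\mathbb R^n$, with $m\ge1$, and let $\beta>0$. The set $E=\{P(u):\|u\|\le1,\ \|\nabla P(u)\|\le\beta\}$ is a union of at most $(8m)^{n+2}$ intervals, and $\mathrm{Leb}(E)\le8n\beta(8m)^{n+4}$.*

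*Proof.* View $P$ as a function of $(u,t_1,t_2)\in\mathbb R^{n+2}$, and define
$$
H=(\|u\|^2+t_1^2-1)^2+(\|\nabla P(u)\|^2+t_2^2-\beta^2)^2 .
$$
This polynomial is proper and has degree at most $4m$. Since $E=P(\{H=0\})$, Milnor's bound gives the first claim.

Choose a regular value $0<t<\min(1,\beta^4)$ of $H$. The level set $\mathcal M=\{H=t\}$ is a compact smooth hypersurface on which $\|u\|\le2$ and $\|\nabla P\|\le2\beta$. Increasing $|t_1|$ from a zero of $H$ shows that $E\subset P(\mathcal M)$.

By Sard's theorem, the map $(\zeta,\lambda_1,\lambda_2)\mapsto\lambda_1\nabla H(\zeta)+\lambda_2\nabla P(\zeta)$ from $\mathcal M\times\mathbb R^2$ to $\mathbb R^{n+2}$ has a regular value $v$. Its preimage $\Gamma\subset\mathbb R^{n+4}$ is a smooth curve, possibly empty, defined by equations of degree at most $4m$.

Let $c\in P(\mathcal M)$ be a regular value of $P|_{\mathcal M}$. A maximizer of $\langle v,\cdot\rangle$ on $\mathcal M\cap\{P=c\}$ admits Lagrange multipliers, so $c\in P(\Gamma)$. By Sard's theorem and the area formula,
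$$
\mathrm{Leb}(E)\le\int_\Gamma|dP|\le2\beta\sum_{i=1}^n\int_\Gamma|du_i|=2\beta\sum_{i=1}^n\int_{-2}^2\#\big(\Gamma\cap\{u_i=c\}\big)\,dc .
$$
For almost every $c$ the last intersection is discrete, so it has at most $(8m)^{n+4}$ points by Milnor's bound. ∎

### B.4. End of the proof

Consider a ball from Lemma B.1. By Lemma B.2, the values of $J$ at its points of $\mathbf S$ lie within $2\gamma$ of a translate of the set $E$ of Lemma B.3, with $\beta=3\gamma$. They have measure at most $(24n+4)\gamma(8m)^{n+4}$, where $n\le200\kappa$ and $m\le\log_2(64\sqrt\kappa/\gamma)$. Summing over at most $\kappa^{C_1\kappa}$ balls proves Proposition 3.1. ∎

## C. Proofs of the convergence results

### C.1. Preliminary estimates

By (5) and Assumption 3.1,
$$
J(x+h)\le J(x)+\langle\nabla J(x),h\rangle+\tfrac L2\|h\|^2. \tag{18}
$$
Since $J\ge0$, this implies $\|\nabla J\|^2\le2LJ$, so $\sqrt J$ is $\sqrt{L/2}$-Lipschitz. If $J(x)\le\kappa$ and $\|h\|\le\sqrt{2\kappa/L}$, then $R\le J\le4\kappa$ on the segment $[x,x+h]$, and (5) gives
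$$
\|\nabla J(x+h)-\nabla J(x)\|\le\ell\|h\|,\qquad\ell=4L\sqrt\kappa. \tag{19}
$$
The vector $g(x,Z)=\nabla F(x)+x-D^\star(x+Z)$ has mean $\nabla J(x)$, and (5) gives
$$
\mathbb E\|g(x,Z)\|^2\le2LJ(x)+2J(x)+4\sqrt{dJ(x)}\le4(L+\sqrt d)\max\{1,J(x)\}. \tag{20}
$$
This is at most $V$ when $J(x)\le\kappa$.

The next lemma is a standard argument, with constants adapted to our setting.

**Lemma C.1.** *Under Assumptions 3.1 and 3.3 and condition (6), almost surely on $\{\tau=\infty\}$,*
$$
\limsup_k\|\nabla J(x_k)\|\le\max\big\{2\eta,\ 16(L\sqrt\kappa\,\omega)^{1/2}\big\}.
$$

*Proof.* Let $\zeta_k=\delta_k\big(D(x_k+z_k)-\mathbb E_kD(x_k+z_k)\big)\mathbf 1_{k<\tau}$. By (6) and (20), these martingale differences satisfy $\mathbb E\|\zeta_k\|^s=O(\delta_k^s)$. For real martingale differences and $1\le s\le2$, one has $\mathbb E|\sum Y_k|^s\le2\sum\mathbb E|Y_k|^s$ (von Bahr and Esseen, 1965). Each coordinate of $\sum\zeta_k$ is therefore bounded in $L^s$ and converges almost surely.

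Fix a realization for which this series converges and $\tau=\infty$. Then
$$
x_{k+1}=x_k-\delta_k\big(\nabla J(x_k)-b(x_k)\big)+\zeta_k .
$$
Let $\bar g=\limsup_k\|\nabla J(x_k)\|\le\sqrt{2L\kappa}$. Suppose that $\bar g>2\eta$, and set $t=1/(16\ell)$. Let $k\to\infty$ along a subsequence realizing the upper limit, and let $n$ be the first index with $\sum_{i=k}^{n-1}\delta_i\ge t$. This sum tends to $t$. For large $k$ and all $k\le i\le n$,
$$
\|x_i-x_k\|\le t(\bar g+\eta)+o(1)\le2t\bar g\le\sqrt{2\kappa/L}.
$$
By (19),
$$
\|x_n-x_k+t\nabla J(x_k)\|\le t(2\ell t\bar g+\eta)+o(1)\le\tfrac58t\bar g+o(1).
$$
Then (18) and $2Lt\le1/8$ give
$$
J(x_n)-J(x_k)\le-\tfrac38t\bar g^2+2Lt^2\bar g^2+o(1)\le-\tfrac14t\bar g^2+o(1).
$$
Hence $\bar g^2\le4\omega/t=256L\sqrt\kappa\,\omega$. ∎

### C.2. Proof of Proposition 3.2

Set $c=2L(L+\sqrt d)$. By (18) and (20),
$$
\mathbb E_k[1+J(x_{k+1})]\le(1+c\delta_k^2)(1+J(x_k)).
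$$
So $(1+J(x_k))/\prod_{i<k}(1+c\delta_i^2)$ is a nonnegative supermartingale, and $J(x_k)$ converges almost surely to a finite limit. Since the sublevel sets of $J$ are compact, $(x_k)$ is bounded.

Almost surely, we thus have $\tau=\infty$ and $\omega=0$ for some integer $\kappa\ge J(x_0)+3$. Lemma C.1 with $\eta=M=0$ gives $\nabla J(x_k)\to0$. Every cluster point is therefore critical, and the remaining claims follow by compactness. ∎

### C.3. A Lyapunov function that ignores near-critical values

Call *weight* a continuous function $w:[0,\infty)\to[0,1]$ that vanishes on $[\kappa+1,\infty)$. For a weight $w$ and $\Lambda\ge16L\kappa$, set
$$
\psi(c)=\int_0^cw,\qquad W(x)=\min_{x'}\Big\{\psi(J(x'))+\frac\Lambda2\|x-x'\|^2\Big\}.
$$
Then $0\le W\le\psi\circ J\le\kappa+1$. Taking this envelope makes the next estimate independent of how fast $w$ varies.

**Lemma C.2.** *Suppose that $x_k=x$ with $J(x)\le\kappa$. Let $\bar x$ be a minimizer in the definition of $W(x)$, and let $u=\|\nabla J(\bar x)\|$. Then $J(\bar x)\le\kappa$, $\|x-\bar x\|\le\sqrt{2L\kappa}/\Lambda$, $\|\nabla J(x)\|\le5u/4$, and*
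$$
\mathbb E_kW(x_{k+1})\le W(x)-\delta_k\,w(J(\bar x))\,u\,\big(\tfrac34u-\eta\big)+2\Lambda r_k. \tag{21}
$$

*Proof.* If $\bar x\ne x$, then $\psi(J(\bar x))<\psi(J(x))$. So $J(\bar x)\le J(x)\le\kappa$ in all cases, and $u\le\sqrt{2L\kappa}$. The optimality condition reads
$$
a:=\Lambda(x-\bar x)=w(J(\bar x))\nabla J(\bar x).
$$
Hence $\|x-\bar x\|\le u/\Lambda$, and (19) gives $\|\nabla J(x)-\nabla J(\bar x)\|\le u/4$.

Using $\bar x$ as a competitor at $x+h$ shows that $W(x+h)-W(x)-\langle a,h\rangle\le\Lambda\|h\|^2/2$. For $\|h\|\ge1$, the left side is also at most $\kappa+1+u\|h\|\le\Lambda\|h\|/2$. Thus
$$
W(x+h)\le W(x)+\langle a,h\rangle+\tfrac\Lambda2\min\{\|h\|^2,\|h\|\}.
$$
Apply this to $h=h_1+h_2$, with $h_1=-\delta_kg(x,z_k)$ and $h_2=\delta_ke(x+z_k)$. Distinguishing which of the two is longer gives
$$
\min\{\|h\|^2,\|h\|\}\le4\|h_1\|^2+4\|h_2\|^s .
$$
By (6) and (20), the right side has expectation at most $4r_k$. Finally, $\mathbb E_kh=-\delta_k(\nabla J(x)-b(x))$ and $\langle\nabla J(\bar x),\nabla J(x)-b(x)\rangle\ge u(\frac34u-\eta)$. ∎

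Suppose that $w$ vanishes on $J(\mathbf S(2\eta))$. Then $w(J(\bar x))>0$ forces $u>2\eta$, so (21) yields
$$
\mathbb E_kW(x_{(k+1)\wedge\tau})\le W(x_{k\wedge\tau})+2\Lambda r_k. \tag{22}
$$

### C.4. Proof of Proposition 3.3

**(a)** The open set $(J(x_0),\kappa-1)\setminus J(\mathbf S(2\eta))$ has measure larger than $1$. Choose a weight supported in it with integral at least $1$, and take $\Lambda=16L\kappa$. Then $W(x_0)=0$.

We claim that $W(x)\ge1$ when $J(x)>\kappa$. If $J(x')\ge\kappa-1$, then $\psi(J(x'))\ge1$. Otherwise, the Lipschitz bound on $\sqrt J$ gives
$$
\|x-x'\|\ge\sqrt{2/L}\,\big(\sqrt\kappa-\sqrt{\kappa-1}\big)\ge(2L\kappa)^{-1/2},
$$
so $\Lambda\|x-x'\|^2/2\ge4$. This proves the claim. By (22), for every $n$,
$$
\mathbb P(\tau\le n)\le\mathbb EW(x_{n\wedge\tau})\le32L\kappa\sum_kr_k .
$$

**(b)** For $c\ge0$, define
$$
w_0(c)=\max\big\{\min(1,\gamma/\|\nabla J(x)\|):\ J(x)=c\le\kappa\big\},
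$$
with $\gamma/0=\infty$ and $\max\emptyset=0$. For $0<t\le1$, the set $\{w_0\ge t\}=J(\mathbf S(\gamma/t))$ is compact. Thus $w_0$ is upper semicontinuous and $\int w_0=\mathcal I(\gamma)$. It is the decreasing limit of the weights $w_j(c)=\sup_{c'\ge0}\{w_0(c')-j|c-c'|\}$, $j\ge1$.

Apply Lemma C.2 with $w=w_j$ and $\Lambda=16L\kappa$, and recall that $\eta\le\gamma/4$. If $u\ge\gamma$, then $w(J(\bar x))u\ge\gamma$ and $\frac34u-\eta\ge u/2$. If $u<\gamma$, then $w(J(\bar x))u(\frac34u-\eta)\ge-\gamma^2/4$. In both cases,
$$
w(J(\bar x))\,u\,\big(\tfrac34u-\eta\big)\ge\tfrac12\gamma u-\gamma^2\ge\tfrac25\gamma\|\nabla J(x)\|-\gamma^2 .
$$
Insert this in (21), multiply by $\mathbf 1_{k<\tau}$, take expectations and sum over $k<n$. Since $W\ge0$ and $W(x_0)\le\int w_j\to\mathcal I(\gamma)$, the claim follows.

**(c)** Choose a weight whose zero set in $[0,\kappa]$ is exactly the compact set $J(\mathbf S(2\eta))$. By (22) and $\sum r_k<\infty$, the sequence $W(x_{k\wedge\tau})$ converges almost surely, simultaneously for all integers $\Lambda\ge16L\kappa$.

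On the compact set $\{J\le\kappa\}$, we have $\psi(J(\bar x))\le W(x)\le\psi(J(x))$ and $\|x-\bar x\|\le\sqrt{2L\kappa}/\Lambda$. So $W\to\psi\circ J$ uniformly on this set as $\Lambda\to\infty$. Hence $\psi(J(x_k))$ converges almost surely on $\{\tau=\infty\}$.

The nondecreasing function $\psi$ is then constant between $\liminf J(x_k)$ and $\limsup J(x_k)$. The interior of this interval lies in $J(\mathbf S(2\eta))$, so $\omega\le\mu(2\eta)$. Lemma C.1 gives the bound on the gradient. ∎

### C.5. Proof of Proposition 3.4

**(a)** Choose $C_2\ge2$ with $C_2>C_0(3+\log C_2)$, and set $\gamma_0=\kappa^{-C_2\kappa}\le1/64$. Since
$$
\kappa\log(1/\gamma_0)\le C_2\kappa^3\le\kappa^{3+\log C_2},
$$
Proposition 3.1 gives $\mu(\gamma_0)<1$. If $C\ge C_2+2$, the condition $\varepsilon\le\kappa^{-C\kappa}$ implies $2\eta\le\gamma_0$, so Proposition 3.3(a) applies. Proposition 3.3(c) and Proposition 3.1 then give the two asymptotic bounds, after enlarging $C$. When $\eta=0$ we use $\mu(0)=0$, which follows from Proposition 3.1.

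**(b)** Let $N=(\kappa\log(1/\gamma))^{C_0\kappa}$. If $N\gamma\ge1$, the claim is trivial. Otherwise $\mu(2\eta)\le\mu(\gamma)<1$.

Set $\delta_k=\delta=\gamma^2/V$ for $k<n$ and $\delta_k=0$ afterwards, so that $1/\gamma\le n\delta\le2/\gamma$. Take $s=4/3$ in (7). Then $M=\eta^{4/3}e^{2\kappa/3}\le\gamma^{4/3}e^\kappa$, and
$$
\sum_kr_k=n\delta\,\big(V\delta+M\delta^{1/3}\big)\le4e^\kappa\gamma .
$$
Using $\mu(u)\le Nu$ on $[\gamma,1/64]$ and $\mu\le\kappa$ beyond, we get
$$
\mathcal I(\gamma)=\gamma\int_\gamma^\infty\frac{\mu(u)}{u^2}\,du\le\gamma\big(N\log(1/\gamma)+64\kappa\big).
$$
Parts (a) and (b) of Proposition 3.3 now give
$$
\frac1n\sum_{k<n}\mathbb E\min\{1,\|\nabla J(x_k)\|\}\le128L\kappa e^\kappa\gamma+\frac52\Big(\gamma+\mathcal I(\gamma)+128L\kappa e^\kappa\gamma\Big).
$$
This is at most $L\gamma(\kappa\log(1/\gamma))^{C\kappa}$ for a universal $C$. ∎

## D. Proofs of Section 4

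### D.1. Proof of Proposition 4.1

Let $a=\sqrt{2(\kappa-3)}$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,a/2]$ and to $1$ on $[a/2+1,\infty)$, and set $D(x)=(x+1)\chi(x)$. Its excess loss is at most
$$
\mathbb E\big[(Z+1)^2\mathbf 1_{Z\ge a/2}\big]=O(ae^{-a^2/8}),
$$
which is below $e^{-\kappa/5}$ for large $\kappa$.

At a point $x\ge a-1$, the increment of (2) divided by the step-size is
$$
D(x+Z)-x=1+Z-Y,\qquad Y=\big(1-\chi(x+Z)\big)(x+Z+1).
$$
For $a\ge8$, the condition $Y\ne0$ implies $Z\le-x/4$. Therefore, for large $a$,
$$
\mathbb EY^2\le\mathbb E\big[(5|Z|+1)^2\mathbf 1_{|Z|\ge(a-1)/4}\big]\le1/4 .
$$
The normalized increment thus has mean at least $1/2$ and variance at most $4$.

Start from $x_0\ge a$, and stop the first time that $x_k<a-1$. By Kolmogorov's maximal inequality, the martingale part of the stopped sequence stays in $[-1,1]$ with probability at least $1-4\sum\delta_k^2$. On this event,
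$$
x_k\ge a-1+\tfrac12\sum_{i<k}\delta_i
$$
up to and including the stopping time. That time is therefore infinite, and $x_k\to\infty$. Taking $x_0=a$ proves (a).

For an arbitrary $x_0$, we have $x_1=x_0+\delta_0(z_0+1)\ge a$ whenever $z_0$ is large enough. This event has positive probability, and the same argument started at $x_1$ proves (b). ∎

### D.2. Proof of Proposition 4.2

Let $h(t)=\max\{0,\min(t,\sqrt d/2-t)\}$ and $D(x)=h(\|x\|)\,x/\|x\|$, with $D(0)=0$. This map is $1$-Lipschitz, because $h$ is $1$-Lipschitz and $0\le h(t)\le t$. It is the identity on $\mathcal B(0,\sqrt d/4)$, which contains $x_0$ for large $d$. So RED does not move.

By the Chernoff bound for the chi-square distribution, the excess loss is at most
$$
\frac d{16}\,\mathbb P\big(\|Z\|^2\le d/4\big)\le\frac d{16}\big(\mathrm e^{3/4}/4\big)^{d/2}\le d\,e^{-2d/7}.
$$
Since $\kappa\le d^{2/3}/2+3$, we have $\kappa\log(\kappa d)=o(d)$. For large $d$, Proposition 3.4(a) therefore applies with $\varepsilon=\sqrt d\,e^{-d/7}$, and $\tilde\eta\le e^{-d/7+o(d)}$. As $\nabla J(x)=x$, it gives $\limsup_k\|x_k\|\le e^{-d/15}$ with the stated probability. ∎
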